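# Error Probabilities of Initial Sequence Estimators

Claude

*Autonomous unpublished manuscript*

*Abstract.* Geyer (1992) proved that his initial positive, monotone and convex sequence estimators of the asymptotic variance $\sigma^2$ of a reversible Markov chain are conservative in the limit. This article finds how likely they are to err in each direction. Take an irreducible reversible chain with a spectral gap, started in equilibrium or at almost any point, and a bounded function with nonzero lag-two autocovariance. For a run of length $n$, and every $\varepsilon$ between a large multiple of $(\log n)/\sqrt n$ and a small constant, each estimator falls short of $\sigma^2$ by at least $\varepsilon$ with probability $\exp\{-\Theta(n\varepsilon^2/\log(1/\varepsilon))\}$ and exceeds it by at least $\varepsilon$ with probability $\exp\{-\Theta(\varepsilon\sqrt n)\}$. It is also shown that the usual lag windows with bandwidth $o(\sqrt n)$ lack this exponential protection against underestimation, that no estimator conservative for all such chains has it against overestimation, and that the spectral gap cannot be dropped.

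*Key words and phrases:* Markov chain Monte Carlo, variance estimation, initial sequence estimator, large deviations, moderate deviations, spectral gap.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be a reversible Markov chain with kernel $P$ and stationary distribution $\pi$, and let $\hat\mu_n=n^{-1}\sum_{i\le n}g(X_i)$ be the Monte Carlo estimate of $\mu=\int g\,d\pi$. Write $\gamma_t$ for the stationary autocovariances of $g(X_i)$, and $\Gamma_k=\gamma_{2k}+\gamma_{2k+1}$. The variance in the central limit theorem for $\hat\mu_n$ (Kipnis and Varadhan, 1986) is

$$\sigma^2=-\gamma_0+2\sum_{k\ge0}\Gamma_k .$$

Geyer (1992) observed that reversibility makes $\Gamma_k$ nonnegative, nonincreasing and convex. His initial sequence estimators sum the empirical $\Gamma_k$ for as long as they are positive, with optional corrections for monotonicity and convexity. His Theorem 3.2 states that each of them satisfies

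$$\liminf_{n\to\infty}\hat\sigma_n^2\ge\sigma^2\quad\text{almost surely}. \tag{1.1}$$

The appeal of (1.1) is that a standard error that is too small does more harm than one that is too large. But every strongly consistent estimator satisfies (1.1), so it does not show that these estimators give any special protection. Nor does it say how likely either error is.

The multivariate versions of Kosorok (2000), Dai and Jones (2017) and Banerjee and Vats (2024) come with one-sided limit theorems of the same kind. Berg and Song (2023) prove strong consistency of a different shape-constrained estimator under geometric ergodicity, as Flegal and Jones (2010) do for batch means and lag windows. Finite-sample upper bounds are known when the bandwidth is fixed in advance (Gyori and Paulin, 2012; Belomestny et al., 2020; Moulines, Naumov and Samsonov, 2025). They do not cover a bandwidth chosen by the signs of the empirical autocovariances, and they give no lower bounds.

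This article replaces (1.1) by a two-sided description of both tails. Suppose that the chain is irreducible, has a spectral gap and converges geometrically from its starting distribution, that $g$ is bounded and that $\gamma_2>0$. Theorem 3.3 says that, for all three estimators,

$$-\log\Pr(\hat\sigma_n^2\le\sigma^2-\varepsilon)\asymp\frac{n\varepsilon^2}{\log(1/\varepsilon)},\qquad -\log\Pr(\hat\sigma_n^2\ge\sigma^2+\varepsilon)\asymp\varepsilon\sqrt n, \tag{1.2}$$

uniformly over $C(\log n)/\sqrt n\le\varepsilon\le c$. The constants depend on the chain and on $g$. The two exponents have the same order at the bottom of this range and separate above it. For small fixed $\varepsilon$, underestimation has probability $e^{-\Theta(n)}$ and overestimation has probability $e^{-\Theta(\sqrt n)}$.

Of the four inequalities in (1.2), the upper bound on the probability of underestimation refines Geyer's argument. The other three need different methods. Overestimation is governed by the chance that as many as $\sqrt n$ dependent quadratic forms are all positive. That chance is bounded above by a conditioning that makes the forms linear, so that Talagrand's (1995) inequality applies. Both lower bounds come from steering all the empirical autocovariances at once with a barrier potential, a device taken from Batson, Spielman and Srivastava (2012) and Bansal and Spencer (2020).

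Section 4 shows that the asymmetry in (1.2) sets these estimators apart from the usual lag windows, and that it cannot be removed by making both tails exponential.

## 2. THE ESTIMATORS AND THE SPECTRAL GAP

The state space is standard Borel, and $g$ is scaled to take values in $[0,1]$. Put $f=g-\mu$ and

$$\hat\gamma_t=\hat\gamma_{-t}=\frac1n\sum_{i=1}^{n-t}[g(X_i)-\hat\mu_n][g(X_{i+t})-\hat\mu_n],\qquad \hat\Gamma_k=\hat\gamma_{2k}+\hat\gamma_{2k+1}.$$

Let $N$ be the first $k\ge0$ with $\hat\Gamma_k\le0$. The initial positive sequence estimator is

$$\hat\sigma^2_{\rm pos}=-\hat\gamma_0+2\sum_{k<N}\hat\Gamma_k .$$

The monotone estimator replaces the $\hat\Gamma_k$ by their running minima. The convex estimator replaces them by the greatest convex minorant of $\hat\Gamma_0,\dots,\hat\Gamma_{N-1},0$. Thus $\hat\sigma^2_{\rm conv}\le\hat\sigma^2_{\rm mono}\le\hat\sigma^2_{\rm pos}$, and $\hat\sigma_n^2$ denotes any of the three.

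If a sequence $b_0,b_1,\dots$ is convex and eventually zero, and $b_k\le\hat\Gamma_k$ whenever $b_k>0$, then

$$\hat\sigma^2_{\rm conv}\ge-\hat\gamma_0+2\sum_k b_k. \tag{2.1}$$

Indeed such a sequence is nonincreasing and nonnegative, so it vanishes from $N$ on and is one of the competing minorants.

Except in Section 4.3, it is assumed that for some $0<\rho<1$ and $M<\infty$

$$\|P\varphi\|\le\rho\|\varphi\|\quad(\varphi\in L_0^2(\pi)),\qquad \|\mathcal L(X_t)-\pi\|_{\rm TV}\le M\rho^t\quad(t\ge1). \tag{2.2}$$

Here $L_0^2(\pi)$ is the space of square integrable functions with mean zero. The first condition is the *spectral gap*.

*Remark 2.1.* For an irreducible reversible chain a spectral gap is equivalent to geometric ergodicity (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). In that case (2.2) holds, with suitable $\rho$ and $M$, for the stationary start and for $\pi$-almost every starting point. In Section 3 irreducibility is used only through the fact that $\|P^r(x,\cdot)-\pi\|_{\rm TV}\to0$ for $\pi$-almost every $x$.

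The spectral theorem gives $\gamma_t=\int\lambda^{|t|}dE_g(\lambda)$ for a positive measure $E_g$ on $[-\rho,\rho]$. Hence $\Gamma_k=\int\lambda^{2k}(1+\lambda)\,dE_g(\lambda)$, and with $\theta=1-\rho^2$,

$$0\le\Gamma_{k+1}\le\rho^2\Gamma_k,\qquad \Gamma_k\le\rho^{2k},\qquad \Gamma_k-2\Gamma_{k+1}+\Gamma_{k+2}\ge\theta^2\Gamma_k. \tag{2.3}$$

By the maximal coupling theorem (Goldstein, 1979), there is a stationary version $(X_i')_{i\in\mathbb Z}$ of the chain with $\Pr(X_i\ne X_i'\text{ for some }i\ge t)\le M\rho^t$ for all $t\ge1$. Write $Y_i=f(X_i')$, so that $|Y_i|\le1$.

Three facts about the stationary chain are needed. If $U$ is a function of the states up to time $s$ and $V$ is a function of the states from time $s+q$ on, the Markov property gives

$$|\operatorname{Cov}(U,V)|\le\rho^q\|U\|_2\|V\|_2. \tag{2.4}$$

Hoeffding's lemma for Markov chains (Fan, Jiang and Sun, 2021) gives, for real $a_i$ and with $|a|$ the Euclidean norm,

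$$E\exp\Big(\sum a_iY_i\Big)\le\exp(\kappa|a|^2/2),\qquad \kappa=\frac{1+\rho}{4(1-\rho)}. \tag{2.5}$$

Finally, the spectral density $\int(1-\lambda^2)(1-2\lambda\cos\omega+\lambda^2)^{-1}dE_g(\lambda)$ is at least $s_0=\gamma_0(1-\rho)/(1+\rho)$, so

$$\operatorname{Var}\Big(\sum a_iY_i\Big)\ge s_0|a|^2. \tag{2.6}$$

## 3. THE TWO ERROR PROBABILITIES

The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections 3.1 and 3.2 they depend only on $\rho$ and $M$, unless otherwise stated. After that they may also depend on $P$ and $g$. Throughout, $\ell=\log(e/\varepsilon)$.

### 3.1 Sums with a Fixed Cutoff

The first step is a Bernstein inequality for functions of long stretches of the chain. It is proved by perturbing the transition operator, in the manner of Lezaud (1998).

**LEMMA 3.1.** *Let $q$ and $\Lambda$ be positive integers. For $b=1,\dots,B$ let $G_b$ be a function of the $X_i'$ with $|i-bq|\le\Lambda q$. Suppose that $|G_b|\le\Lambda q$ and $Ee^{|G_b|/\Lambda}\le\Lambda$. Then, with $c$ depending only on $\rho$ and $\Lambda$,*

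$$\Pr\Big(\Big|\sum_b(G_b-EG_b)\Big|\ge sB\Big)\le2e^{-cBs^2},\qquad 0<s\le1 .$$

To prove this, center the $G_b$. Then $|G_b|\le2\Lambda q$, and $Ee^{\lambda G_b}\le1+C\lambda^2$ for $|\lambda|\le c$. Define an operator on $L^2(\pi)$ by

$$T_b\varphi(x)=E\big[e^{\lambda G_b}\varphi(X'_{bq+\Lambda q})\mid X'_{bq-\Lambda q}=x\big].$$

Since $|(T_b-P^{2\Lambda q})\varphi|\le(e^{2\Lambda q|\lambda|}-1)P^{2\Lambda q}|\varphi|$, we have $\|T_b-P^{2\Lambda q}\|\le C|\lambda|\rho^{-q}$ for $|\lambda|\le c$.

Write $P^qT_bP^q$ in block form with respect to the constants and $L_0^2(\pi)$. The first diagonal block is $Ee^{\lambda G_b}$. The off-diagonal blocks have norm at most $C|\lambda|$. The second diagonal block has norm at most $\rho^2+C|\lambda|\le\rho$. Hence $\|P^qT_bP^q\|\le1+C\lambda^2$.

When $b$ runs through one residue class modulo $2\Lambda+2$, successive stretches are $2q$ steps apart. The moment generating function of the sum over that class is therefore $\langle1,\prod_b(P^qT_bP^q)1\rangle\le e^{CB\lambda^2}$. Hölder's inequality combines the classes, and Chernoff's bound with $\lambda=\pm cs$ finishes the proof.

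Now put

$$R_t=\sum_{i=1}^{n-t}Y_iY_{i+t},\qquad H_m=R_0+2\sum_{t=1}^mR_t,\qquad \Delta_m=\max_{0\le t\le m}|\hat\gamma_t-R_t/n| .$$

**LEMMA 3.2.** *For $m\ge0$ and $0<s\le1$,*

$$\Pr(|H_m-EH_m|\ge sn)\le2\exp\{-cns^2/(m+1)\}.$$

We may suppose that $m\le n$. Let $q=\max(1,\lfloor m/2\rfloor)$, so that $m\le3q$. Cut $\{1,\dots,n\}$ into $B=\lceil n/q\rceil$ consecutive blocks $I_b$ of length $q$, the last possibly shorter. Then $H_m=q\sum_bG_b$, where $qG_b$ is the sum of $Y_iY_j$ over $i\in I_b$ and $1\le j\le n$ with $|i-j|\le m$.

Each $G_b$ is a sum of at most seven terms

$$Z=q^{-1}\sum_{i\in I_b,\ j\in I_{b'}}a_{ij}Y_iY_j,\qquad a_{ij}\in\{0,1\}.$$

By Lemma 3.1 and Hölder's inequality, it is enough to show that $Ee^{\lambda Z}\le C$ for $|\lambda|\le c$. This is trivial if $q=1$. If $q\ge2$ and $|b-b'|\le1$, all the $a_{ij}$ equal one. Then $qZ$ is a product of two block sums, and (2.5) gives the bound.

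If $|b-b'|\ge2$, expand $e^{\lambda Z}$ into monomials. Their coefficients have absolute sum at most $e^{|\lambda|q}$, and each monomial is a function of one block times a function of the other. By (2.4), making the two blocks independent changes the expectation by at most $\rho^qe^{|\lambda|q}\le1$. For independent blocks, (2.5), Jensen's inequality and (2.5) again give

$$Ee^{\lambda Z}\le\max_iE\exp\Big\{\frac{\kappa\lambda^2}{2q}\Big(\sum_ja_{ij}Y_j\Big)^2\Big\}\le(1-\kappa^2\lambda^2)^{-1/2},$$

as required.

The effects of the starting distribution and of estimating the mean are smaller.

**LEMMA 3.3.** *If $(m/n)^2\le y\le1$, then $\Pr(\Delta_m>y)\le Ce^{-cny}$.*

For any $y_1,\dots,y_n$ in $[-1,1]$ with mean $\bar y$, expanding the products gives

$$\frac1n\Big|\sum_{i\le n-t}(y_i-\bar y)(y_{i+t}-\bar y)-\sum_{i\le n-t}y_iy_{i+t}\Big|\le2\bar y^2+\frac{2t|\bar y|}n. \tag{3.1}$$

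If $X_i\ne X_i'$ for $D$ indices, the empirical autocovariances of the two chains differ by at most $4D/n$. So $\Delta_m\le y$ when $|\bar Y|\le\sqrt y/8$ and $D\le ny/8$. The lemma follows from (2.5) and the coupling bound.

Write $F_j=-\hat\gamma_0+2\sum_{k<j}\hat\Gamma_k$ and $\sigma_j^2=-\gamma_0+2\sum_{k<j}\Gamma_k$. Then $\sigma_j^2\le\sigma^2$ and $\hat\sigma^2_{\rm pos}=F_N$. Since $\sum_t|ER_t-n\gamma_t|\le\sum_tt\rho^t$,

$$|F_j-\sigma_j^2|\le\frac{|H_{m}-EH_{m}|}{n}+\frac Cn+(4j+1)\Delta_{2j},\qquad m=(2j-1)_+ . \tag{3.2}$$

### 3.2 Underestimation

The finite-sample form of (1.1) needs no irreducibility and is uniform over all chains satisfying (2.2).

**THEOREM 3.1.** *Under (2.2), there are $c$ and $C$ depending only on $\rho$ and $M$ such that, for every $g$ with values in $[0,1]$, every $n\ge1$ and every $0<\varepsilon\le1$,*

$$\Pr(\hat\sigma_n^2\le\sigma^2-\varepsilon)\le C\ell\exp(-cn\varepsilon^2/\ell).$$

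Let $\delta=\theta^3\varepsilon/16$. Let $j_0$ be the number of $k$ with $\Gamma_k\ge4\delta/\theta^2$, and $j_1$ the number with $\Gamma_k>\delta$. By (2.3), $j_0\le j_1\le C\ell$. Suppose that

$$|F_j-\sigma_j^2|\le\delta,\qquad 0\le j\le j_1. \tag{3.3}$$

Taking differences shows that $|\hat\Gamma_k-\Gamma_k|\le\delta$ for $k<j_1$. Set $b_k=\hat\Gamma_k$ for $k<j_0$ and $b_k=(\Gamma_k-\delta)_+$ for $k\ge j_0$. Then $|b_k-\Gamma_k|\le\delta$ for all $k$, and $b_k\le\hat\Gamma_k$ whenever $b_k>0$.

This sequence is convex. For $k<j_0$ the second difference $b_k-2b_{k+1}+b_{k+2}$ is at least $\theta^2\Gamma_k-4\delta\ge0$. For $k\ge j_0$ it is a second difference of the convex sequence $(\Gamma_k-\delta)_+$. So (2.1) and (2.3) give

$$\hat\sigma^2_{\rm conv}\ge F_{j_0}\ge\sigma^2-2\Gamma_{j_0}/\theta-\delta>\sigma^2-\varepsilon .$$

It remains to bound the chance that (3.3) fails. We may assume that $n\varepsilon^2/\ell$ exceeds a large constant, since otherwise the theorem is trivial. Then the middle term of (3.2) is at most $\delta/3$. Also $y=\delta/(12j_1+3)\ge c\varepsilon/\ell\ge c\varepsilon^2$ exceeds $(2j_1/n)^2$. By Lemma 3.3, the last term of (3.2) is at most $\delta/3$ for all $j\le j_1$, except with probability $Ce^{-cn\varepsilon/\ell}$. Lemma 3.2 with $s=\delta/3$, summed over $j\le j_1$, handles the first term and completes the proof.

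### 3.3 The Length of the Initial Sequence

Only about $\ell$ lags entered the last argument. Overestimation involves many more, and the question is how long noise can keep the sequence positive.

**THEOREM 3.2.** *Assume (2.2), that the chain is irreducible and that $g$ takes values in $[0,1]$ and has $\gamma_0>0$. There are $c$ and $C$ such that, for $n\ge2$,*

$$\Pr(N>m)\le e^{-cm}\qquad\text{if } C\log n\le m\le\sqrt n, \tag{3.4}$$

$$\Pr(\hat\sigma_n^2\ge\sigma^2+\varepsilon)\le e^{-c\varepsilon\sqrt n}\qquad\text{if } C(\log n)/\sqrt n\le\varepsilon\le1. \tag{3.5}$$

For (3.4) it suffices to bound $\Pr(N\ge2m)$ for integers $m$ in such a range. Taking $C$ large forces $m$ and $n$ to be large. Put

$$Q_k=R_{2k}+R_{2k+1}\quad(m\le k<2m),\qquad \Psi=\sum_{k=m}^{2m-1}|Q_k| .$$

We show that $\Psi$ is at least of order $m\sqrt n$ while $\sum Q_k$ is smaller, so that some terms must be negative.

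*Conditioning.* Choose $r$ with $E\operatorname{Var}(Y_r\mid X_0',X_{2r}')>0$. This is possible because the law of $(X_0',X_r',X_{2r}')$ tends in total variation to $\pi^{\otimes3}$. Under $\pi^{\otimes3}$, a function of the outer coordinates agrees with $f$ of the middle one with probability at most the largest atom of the law of $f$, which is less than one.

Call the intervals $(6mj,6mj+2m]$, for $j\ge1$ and $6m(j+1)\le n$, *zones*. No two points of the union of the zones are at a distance in $[2m,4m)$. In each zone place $\lfloor m/r\rfloor$ nonadjacent intervals of length $2r-1$, called *cells*. There are at least $cn$ cells.

Let $\mathcal F$ be generated by the states outside the cells. Given $\mathcal F$, the vectors $\xi_p=(Y_i)_{i\in p}$, one for each cell $p$, are independent. The conditional covariance matrix $\Sigma_p$ of $\xi_p$ is a function of the two states bordering $p$, and $E\operatorname{tr}\Sigma_p\ge c$. The spacing of the zones gives

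$$Q_k=Q_k^0+\sum_p\langle v_{p,k},\xi_p\rangle,\qquad v_{p,k}=(Y_{i+2k}+Y_{i+2k+1}+Y_{i-2k}+Y_{i-2k-1})_{i\in p},$$

where $Q_k^0$ and $v_{p,k}$ are $\mathcal F$-measurable. Write this as $Q=Q^0+J\xi$.

*The conditional variances are large.* Let $V_k=\operatorname{Var}(Q_k\mid\mathcal F)=\sum_pv_{p,k}^{\mathsf T}\Sigma_pv_{p,k}$. Every index occurring in $v_{p,k}$ is at distance at least $2m-2r$ from $p$ and its borders. For two such indices $i,i'$ and any entry $U$ of $\Sigma_p$, (2.4) gives

$$E(UY_iY_{i'})=EU\,E(Y_iY_{i'})+O(\rho^{2m-2r}).$$

When $i$ and $i'$ are on opposite sides of $p$, both expressions are themselves of this order, because $EY_i=0$.

By (2.6), $E\langle w,v_{p,k}\rangle^2\ge s_0\sum_i(w_i+w_{i-1})^2\ge c|w|^2$ for every vector $w$ supported on $p$. Hence $EV_k\ge cn$. Apply Lemma 3.1 with $q=m$, taking $mG_b$ to be the contribution to $V_k$ of the cells that begin in $((b-1)m,bm]$. These $G_b$ are bounded by a constant. It follows that, except with probability $2me^{-cn/m}$,

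$$V_k\ge cn\qquad(m\le k<2m). \tag{3.6}$$

*The linear map is bounded.* Cut $\{1,\dots,n\}$ into $B=\lceil n/m\rceil$ blocks of length $m$, the last possibly shorter. Let $S_b(\omega)$ be the Fourier transform of the restriction of $Y$ to block $b$. The vector $J^{\mathsf T}u$ is a restriction of the convolution of $(Y_1,\dots,Y_n)$ with a filter of squared norm $4|u|^2$. Each of its entries involves at most nine blocks. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|J\|^2\le36\sup_\omega\sum_b|S_b(\omega)|^2 .$$

Fix $\omega$, and let $U\in\mathbb R^B$ be the real or the imaginary part of $(S_b(\omega))_b$. By (2.5), $Ee^{\langle z,U\rangle}\le e^{\kappa m|z|^2/2}$. Averaging over a centered normal $z$ with covariance $I/(2\kappa m)$ gives $Ee^{|U|^2/(4\kappa m)}\le2^{B/2}$. Thus $\Pr(|U|^2>8\kappa mB)\le e^{-B}$.

The function $\sum_b|S_b(\omega)|^2$ has derivative at most $nm^2\le n^2$ in absolute value. Its supremum is therefore within $n$ of its maximum over $7n$ equally spaced frequencies. So, except with probability $14ne^{-n/m}$,

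$$\|J\|^2\le Cn. \tag{3.7}$$

*Concentration.* Condition on $\mathcal F$ and suppose that (3.6) and (3.7) hold. Each $Q_k$ then has variance at least $cn$ and fourth central moment at most $Cn^2$. Hölder's inequality gives $E(|Q_k|\mid\mathcal F)\ge c\sqrt n$, so $E(\Psi\mid\mathcal F)\ge2c_1m\sqrt n$ for some $0<c_1\le1$. Moreover $\Psi$ is a convex function of $\xi$ with Lipschitz constant $\sqrt m\|J\|\le C\sqrt{mn}$.

Talagrand's (1995) inequality implies that a convex 1-Lipschitz function of independent vectors, each of norm at most $R$, deviates from its mean by $s$ with probability at most $Ce^{-cs^2/R^2}$, with absolute constants. Here $R^2=2r$. Since $n/m\ge m$, we conclude that

$$\Pr(\Psi\le c_1m\sqrt n)\le Cne^{-cm}. \tag{3.8}$$

*Positivity.* If $N\ge2m$, then every $Q_k\ge-2n\Delta_{4m}$, and so

$$\Psi\le\tfrac12(H_{4m-1}-H_{2m-1})+4mn\Delta_{4m}.$$

The first term has mean at most $Cn\rho^{2m}\le1$. Use Lemma 3.2 with $s=c_1m/(4\sqrt n)$ and Lemma 3.3 with $y=c_1/(16\sqrt n)$. They show that the right side is less than $c_1m\sqrt n$, except with probability $Ce^{-cm}$. Together with (3.8) and $m\ge C\log n$, this proves (3.4).

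For (3.5) take $m=\lfloor\varepsilon\sqrt n\rfloor$. If $N\le m$ and $\hat\sigma_n^2\ge\sigma^2+\varepsilon$, then $F_j-\sigma_j^2\ge\varepsilon$ for some $j\le m$. Apply (3.2), Lemma 3.2 with $s=\varepsilon/3$ and Lemma 3.3 with $y=1/(15\sqrt n)$. This event has probability at most

$$2(m+1)e^{-cn\varepsilon^2/m}+Ce^{-c\sqrt n}.$$

Adding (3.4) gives (3.5).

### 3.4 Steering the Autocovariances

For lower bounds we need an event, not too improbable, on which every autocovariance in a long range errs in a prescribed direction. The event is built one block at a time. The estimate for a single block is a cumulant calculation of the classical kind (Brillinger, 1981).

**LEMMA 3.4.** *Let $Z=\sum a_iY_i+\sum a_{ij}Y_iY_j$ be a finite sum with $a_{ij}=a_{ji}$, and put $\|a\|^2=\sum a_i^2+\sum a_{ij}^2$. Then $E(Z-EZ)^4\le C\|a\|^4$. If $\gamma_0>0$, there are an integer $k_0\ge1$ and a number $p>0$ such that*

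$$\Pr(Z-EZ\ge p\|a\|)\ge p$$

*whenever $a_{ij}=0$ for $|i-j|<2k_0$.*

A joint cumulant is a polynomial in moments that vanishes when the variables split into two independent groups. Split at the largest gap between the indices and use (2.4). This shows that a cumulant of at most eight of the $Y_i$ is bounded by $C\rho^{d/7}$, where $d$ is the diameter of the index set. So these cumulants are absolutely summable when one index is fixed.

The linear part of $Z$ satisfies the fourth moment bound by (2.5). For the quadratic part, expand $E\prod_{s=1}^4(Y_{i_s}Y_{j_s}-EY_{i_s}Y_{j_s})$ in cumulants. The partitions of the eight positions that occur are those in which no part is a singleton or one of the four pairs. Thus every part meets at least two pairs.

Fix such a partition, and write each index as the first index of its part plus an offset. The product of cumulants depends only on the offsets and is summable over them. For fixed offsets, the sum over the first indices involves four factors $|a_{i_sj_s}|$. Each has $\ell^2$ norm at most $\|a\|$ in the variables on which it depends, and each variable occurs in at least two factors. Summing out one variable at a time by Cauchy–Schwarz gives at most $\|a\|^4$. This proves the first claim.

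With $A=(a_{ij})$ and $\Sigma$ the covariance matrix of the $Y_i$,

$$\begin{aligned}\operatorname{Var}Z={}&\operatorname{Var}\Big(\sum a_iY_i\Big)+2\operatorname{tr}(A\Sigma A\Sigma)\\&+2\sum a_{ij}a_k\operatorname{cum}(Y_i,Y_j,Y_k)+\sum a_{ij}a_{kl}\operatorname{cum}(Y_i,Y_j,Y_k,Y_l).\end{aligned}$$

The first line is at least $\min(s_0,2s_0^2)\|a\|^2$ by (2.6). Only index sets of diameter at least $2k_0$ occur in the second line. By Cauchy–Schwarz at fixed offsets, that line is bounded in absolute value by $\|a\|^2$ times a tail of a convergent series. So $\operatorname{Var}Z\ge c\|a\|^2$ if $k_0$ is large. Hölder's inequality now gives $E(Z-EZ)_+=\frac12E|Z-EZ|\ge c\|a\|$. The Paley–Zygmund inequality for $(Z-EZ)_+$ gives the second claim.

**LEMMA 3.5.** *Under the assumptions of Theorem 3.2, there are $\alpha>0$ and a positive integer $K$ with the following property. Let $\tau\in\{-1,1\}$, and let $m\ge2k_0$ and $L$ be integers with $Km\le L\le n/(Km)$. With probability at least $e^{-Kn/L}$,*

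$$\tau(\hat\gamma_t-\gamma_t)\ge\frac{\alpha}{\sqrt{Lm}}\quad(2k_0\le t\le m),\qquad |\hat\gamma_t-\gamma_t|\le\frac K{\sqrt L}\quad(0\le t<2k_0). \tag{3.9}$$

The constants are chosen in the following order. Put $\eta=p/10$. Choose $r$ so that $M\rho^r\le\eta$ and the set

$$\mathcal G=\{x:\|P^r(x,\cdot)-\pi\|_{\rm TV}\le\eta\}$$

has $\pi(\mathcal G)\ge1-\eta$. A large constant $\Lambda$ is chosen next, and $K$ last. The constants $C$ below do not depend on $\Lambda$ or $K$.

Let $y_i=f(X_i)$ for $i\ge1$ and $y_i=0$ for $i\le0$. Cut $\{1,\dots,n\}$ into $B=\lfloor n/L\rfloor$ blocks with lengths in $[L,2L]$. For a block $I$ put

$$W_t=\sum_{i\in I}(y_iy_{i-t}-\gamma_t),\qquad S=\sum_{i\in I}y_i,\qquad d_t=\tau W_t-s,\qquad s=\frac p8\sqrt{L/m}.$$

For a positive vector $z=(z_t)_{2k_0\le t\le m}$ define the barrier potential $\Phi(z)=\sum z_t^{-2}$.

*One block.* Condition on the path before $I$, and suppose that it ends in $\mathcal G$ or that $I$ is the first block. Let $z$ be determined by that path, with $\Phi(z)\le1/(\Lambda^2L)$. We claim that, with conditional probability at least $p/2$, all of the following hold:

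1. The vector $z+d$ is positive, and $\Phi(z+d)\le\Phi(z)$.
2. $|S|\le\Lambda\sqrt L$, and $|W_t|\le\Lambda\sqrt L$ for $t<2k_0$.
3. The last state of the block is in $\mathcal G$.

Let $I'$ be $I$ without its first $r-1$ sites. The conditional law of the path on $I'$ is within $\eta$ of the stationary law in total variation. So it suffices to find an event for that path, of stationary probability at least $p-4\eta$, that implies the three statements. In the following computation the past is fixed and the path on $I'$ is stationary.

Define $W_t'$ like $W_t$, but omit the products that involve a site of $I\setminus I'$. Then $|W_t-W_t'|\le2r$. Each $W_t'$ is a constant plus a polynomial of the form in Lemma 3.4, the linear part coming from products with the past. Its mean is $-(r-1+t)\gamma_t$, which is bounded, and its variance is at most $CL$. Consequently $D_t=|W_t'|+2r+s$ satisfies $|d_t|\le D_t$ and $ED_t^2\le CL$.

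Put $u_t=z_t^{-3}$ and $Z=\tau\sum u_tW_t'$. The quadratic coefficients of $Z$ have squared norm $\frac12\sum u_t^2(|I'|-t)\ge L|u|^2/4$. By Lemma 3.4, with probability at least $p$,

$$\sum u_td_t\ge\frac p2\sqrt L\,|u|-(C+s)\sqrt m\,|u|\ge\frac p4\sqrt L\,|u|, \tag{3.10}$$

where the last step holds for large $K$.

By Markov's inequality, for large $\Lambda$ each of the following fails with probability at most $\eta$:

$$\sum z_t^{-2}D_t^2\le\frac14,\qquad \sum z_t^{-4}D_t^2\le CL\sum z_t^{-4}. \tag{3.11}$$

Statement 2 is ensured outside a further event of probability $\eta$ by Chebyshev's inequality, applied to $W_t'$ and $\sum_{I'}y_i$. Statement 3 fails with probability at most $\eta$.

The first inequality in (3.11) gives $|d_t|\le z_t/2$. For $x\ge-1/2$ we have $(1+x)^{-2}\le1-2x+8x^2$, and Cauchy–Schwarz gives $\sum z_t^{-4}\le|u|\Phi(z)^{1/2}$. So (3.10) and (3.11) imply

$$\Phi(z+d)-\Phi(z)\le-2\sum u_td_t+8\sum z_t^{-4}d_t^2\le\sqrt L\,|u|\Big(-\frac p2+\frac C\Lambda\Big)\le0$$

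for large $\Lambda$. This proves the claim.

*Iteration.* Start from $z_t=\Lambda\sqrt{mL}$, and replace $z$ by $z+d$ after each block. With probability at least $(p/2)^B\ge e^{-Kn/L}$, the three statements hold in every block. The sum of $W_t$ over the blocks is $\sum_{i\le n-t}y_iy_{i+t}-n\gamma_t$. Since the final $z_t$ is positive and $Lm\le n/K$,

$$\tau\Big(\frac1n\sum_{i\le n-t}y_iy_{i+t}-\gamma_t\Big)\ge\frac{Bs-\Lambda\sqrt{mL}}n\ge\Big(\frac p{16}-\frac\Lambda K\Big)\frac1{\sqrt{Lm}}$$

for $2k_0\le t\le m$. For $t<2k_0$ the same difference is at most $\Lambda/\sqrt L$ in absolute value, and so is $\bar y$. By (3.1), centering at the sample mean changes each autocovariance by at most $4\Lambda^2/L\le4\Lambda^2/\sqrt{KLm}$. For large $K$ this gives (3.9) with $\alpha=p/32$.

### 3.5 The Orders of Both Tails

The condition $\gamma_2>0$ below says only that $Pf\ne0$. It makes $E_g$ charge a set away from zero, so that for some $0<\beta<1$

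$$\Gamma_k\ge c\beta^k\qquad(k\ge0). \tag{3.12}$$

**THEOREM 3.3.** *Let the chain be irreducible and reversible and satisfy (2.2). Let $g$ take values in $[0,1]$ and have $\gamma_2>0$. There are $c$ and $C$ such that, for each of the three initial sequence estimators, all $n\ge2$ and all $\varepsilon$ with $C(\log n)/\sqrt n\le\varepsilon\le c$,*

$$\exp\Big(-\frac{Cn\varepsilon^2}{\log(e/\varepsilon)}\Big)\le\Pr(\hat\sigma_n^2\le\sigma^2-\varepsilon)\le\exp\Big(-\frac{cn\varepsilon^2}{\log(e/\varepsilon)}\Big), \tag{3.13}$$

$$\exp(-C\varepsilon\sqrt n)\le\Pr(\hat\sigma_n^2\ge\sigma^2+\varepsilon)\le\exp(-c\varepsilon\sqrt n). \tag{3.14}$$

*Moreover $e^{-Cj}\le\Pr(N>j)\le e^{-cj}$ for integers $j$ with $C\log n\le j\le c\sqrt n$.*

The upper bounds are Theorems 3.1 and 3.2. The factor $C\ell$ in the former is absorbed because $n\varepsilon^2/\ell$ is at least a large multiple of $\log n$. As before, the stated ranges force $n$ to be large.

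*Overestimation.* Let $C\log n\le j\le c\sqrt n$. Apply Lemma 3.5 with $\tau=1$, $m=3j$ and $L=\lfloor n/(3Kj)\rfloor$. Put $h=\alpha/\sqrt n$ and $\delta=2K/\sqrt L$, so that $\delta+h\le C\sqrt{j/n}$. With probability at least $e^{-Cj}$ we have $\hat\gamma_0\le\gamma_0+\delta$ and

$$\hat\Gamma_k\ge\Gamma_k-\delta\quad(k<k_0),\qquad \hat\Gamma_k\ge\Gamma_k+h\quad(k_0\le k\le j).$$

For large $n$, $\delta+h<\theta^2\Gamma_{k_0}$. In particular $N>j$ on this event, which proves the last assertion of the theorem.

Define $b_k=0$ for $k>j$ and

$$b_k=\Gamma_k-\Gamma_j+h(1-k/j)-(\delta+h)1_{\{k<k_0\}},\qquad 0\le k\le j.$$

Without its last term this sequence is convex. The last term alters only second differences beginning at some $k<k_0$, and by at most $\delta+h$. By (2.3), convexity survives. Also $b_k\le\hat\Gamma_k$ for $k\le j$. So (2.1) gives

$$\hat\sigma^2_{\rm conv}\ge\sigma^2+hj-C\big(j\rho^{2j}+\sqrt{j/n}\big)\ge\sigma^2+\frac{\alpha j}{2\sqrt n},$$

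where the last step uses $j\ge C\log n$. Taking $j=\lceil2\varepsilon\sqrt n/\alpha\rceil$ proves the lower bound in (3.14).

*Underestimation.* Let $j=\lceil\ell/\log(1/\rho)\rceil$, so that $\Gamma_j\le\varepsilon^2$. By (3.12), for small $\varepsilon$ at least $c_2\ell$ indices $k\in[k_0,j]$ have $\Gamma_k\ge\varepsilon$. Take

$$L=\lfloor\zeta\ell/\varepsilon^2\rfloor,\qquad h=2\alpha/\sqrt{3jL}.$$

Then $h$ is of order $\varepsilon/(\ell\sqrt\zeta)$, with constants that do not depend on $\zeta$. Fix $\zeta>0$ so small that $c_2\ell h\ge\varepsilon$.

For small $\varepsilon$ we have $\varepsilon^2\le h\le\varepsilon$ and $L\ge3Kj$. The condition $L\le n/(3Kj)$ follows from $\varepsilon\ge C(\log n)/\sqrt n$. So Lemma 3.5 applies with $\tau=-1$ and $m=3j$. It gives an event of probability at least $e^{-Cn\varepsilon^2/\ell}$ on which $\hat\Gamma_k\le\Gamma_k-h$ for $k_0\le k\le j$. There $\hat\Gamma_j\le0$, so $N\le j$ and

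$$\hat\sigma^2_{\rm pos}\le-\hat\gamma_0+2\sum_{k\le j}(\hat\Gamma_k)_+\le\sigma^2-2c_2\ell h+\frac C{\sqrt L}\le\sigma^2-2\varepsilon+\frac{C\varepsilon}{\sqrt{\zeta\ell}}.$$

For small $\varepsilon$ this is at most $\sigma^2-\varepsilon$. This proves the lower bound in (3.13) and completes the proof.

## 4. OTHER ESTIMATORS AND OTHER CHAINS

### 4.1 Lag Windows

A lag window includes distant autocovariances whatever their signs. Many small negative errors can then add up to a large one.

**THEOREM 4.1.** *Make the assumptions of Theorem 3.2. Let $w_n$ be even, take values in $[0,1]$ and vanish for $|t|>m_n$, where $m_n$ is an integer and $m_n=o(\sqrt n)$. Suppose that $w_n(t)\to1$ for each $t$, and that $\sum_tw_n(t)\ge am_n$ for some $a>0$. Then there is an $\varepsilon>0$ such that, for all large $n$,*

$$\Pr\Big(\sum_tw_n(t)\hat\gamma_t\le\sigma^2-\varepsilon\Big)\ge e^{-n/m_n}.$$

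The hypotheses imply $m_n\to\infty$ and $\sum w_n(t)\gamma_t\to\sigma^2$. Apply Lemma 3.5 with $\tau=-1$, $m=m_n$ and $L=Km_n$. On the event (3.9), the estimator is at most $\sigma^2-a\alpha/\sqrt K+o(1)$, which proves the theorem.

With bandwidth of order $n^{1/3}$, for example, underestimation has probability at least $e^{-Cn^{2/3}}$. For the initial sequence estimators it has probability at most $e^{-cn}$.

### 4.2 The Upper Tail Cannot Be Exponential

One might hope for an estimator with exponentially small errors in both directions. The obstacle is a nearby chain with a much larger variance. Müller (2007) uses nearby models in a related way to show that consistent variance estimators are fragile.

**THEOREM 4.2.** *Let $T_n$ be functions of $g(X_1),\dots,g(X_n)$ that satisfy (1.1) for every stationary, irreducible, reversible chain with a spectral gap and every $g$ with values in $[0,1]$. Then for every such chain and function with $\gamma_0>0$, and every $\varepsilon>0$,*

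$$n^{-1}\log\Pr(T_n\ge\sigma^2+\varepsilon)\to0 .$$

Attach to the chain an independent sign $s$ that flips with probability $q<1/2$ at each step. Call the product kernel $P_0$ and its stationary law $\pi_0$. For $0<\eta<1/2$ put $w(x,s)=1+\eta sf(x)$ and

$$\tilde P(z,dz')=P_0(z,dz')\,w(z')/P_0w(z).$$

This kernel is irreducible, and it is reversible with respect to the law proportional to $w\,(P_0w)\,\pi_0$.

A spectral gap is equivalent to the pair of inequalities $E[\varphi(Z_1)-\varphi(Z_2)]^2\ge c\operatorname{Var}\varphi$ and $E[\varphi(Z_1)+\varphi(Z_2)]^2\ge cE\varphi^2$, where $Z_1,Z_2$ are consecutive stationary states. These hold for $P_0$. They pass to $\tilde P$ because the law of $(Z_1,Z_2)$ changes by a density bounded above and below.

For the stationary new chain, direct calculation shows that $s$ has mean zero and

$$\operatorname{Cov}(g,s)=\eta\,\frac{\gamma_0+(1-2q)\gamma_1}{1+\eta^2(1-2q)\gamma_1}\ge\frac{\eta\gamma_0(1-\rho)}2 .$$

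The sign flips with probability at most $3q$, so $\langle s,(I-\tilde P)s\rangle\le6q$. Let $\tilde f$ be $g$ minus its new mean. By Cauchy–Schwarz, the new asymptotic variance is

$$2\langle\tilde f,(I-\tilde P)^{-1}\tilde f\rangle-\|\tilde f\|^2\ge\frac{\operatorname{Cov}(g,s)^2}{3q}-1 .$$

For small $q$ this exceeds $\sigma^2+\varepsilon$. By (1.1), the event $T_n\ge\sigma^2+\varepsilon$ then has probability tending to one under the new chain.

The law of $n$ steps of the new chain has density at most $C[(1+\eta)/(1-\eta)]^n$ with respect to that of the product chain. So under the original chain the event eventually has probability at least $c[(1-\eta)/(1+\eta)]^n$. Since $\eta$ is arbitrary, the theorem follows.

### 4.3 The Gap Is Necessary

**THEOREM 4.3.** *Let a stationary, irreducible, aperiodic, reversible chain have no spectral gap. Then there is an indicator function $g$ with $0<\sigma^2\le\infty$ for which*

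$$\limsup_{n\to\infty}n^{-1}\log\Pr(\hat\sigma_n^2=0)=0 .$$

By the existence of small sets (Meyn and Tweedie, 2009, Chapter 5), there are a set $D$ with $\pi(D)>0$, an even integer $r$, a number $\delta>0$ and a probability measure $\nu$ such that $P^r(x,\cdot)\ge\delta\nu$ for $x\in D$.

Since there is no gap, there are unit vectors $\varphi_j\in L_0^2(\pi)$ and a sign $\tau$ with $\|P\varphi_j-\tau\varphi_j\|\to0$. They tend weakly to zero, because neither $1$ nor $-1$ is an eigenvalue on $L_0^2(\pi)$. Also

$$\delta\int_D(\varphi_j-\nu\varphi_j)^2\,d\pi\le2\langle\varphi_j,(I-P^r)\varphi_j\rangle\to0 .$$

Together these give $\|1_D\varphi_j\|\to0$. Hence the self-adjoint operator $Q=1_{D^c}P1_{D^c}$ has norm one, and in particular $\pi(D)<1$.

The probability that $2n+1$ consecutive states avoid $D$ is $\langle1,Q^{2n}1\rangle$. Suppose this were $O(\beta^{2n})$ for some $\beta<1$. Then $\langle\varphi,Q^{2n}\varphi\rangle=O(\beta^{2n})$ for every bounded $\varphi$. The spectral theorem would give $\|Q\varphi\|\le\beta\|\varphi\|$ on a dense set, a contradiction.

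Now take $g=1_D$. Its spectral measure is nonzero and has no atom at $-1$, so $\sigma^2>0$. All three estimators vanish on a run that avoids $D$, which proves the theorem.

## 5. GENERAL DISCUSSION

For bounded functions of reversible chains with a spectral gap, the conservativeness of the initial sequence estimators is much stronger than (1.1) suggests. To underestimate by a fixed amount they must err in a fixed number of lags, because they never add a negative $\hat\Gamma_k$. To overestimate they need only a run of about $\sqrt n$ small positive errors. Theorem 3.3 shows that these two mechanisms give the correct orders.

The constants in Theorem 3.1 do not depend on $g$. If one run is used for $e^{o(n)}$ prespecified functions with values in $[0,1]$, the chance that any of their variances is underestimated by a fixed amount therefore still tends to zero exponentially fast.

The exponents have been found only up to constant factors, so the results do not rank the three estimators. The constants deteriorate as the gap closes, and nothing here rescues a run that is too short. Unbounded functions are not treated, and the matching lower bounds are proved only for the range of $\varepsilon$ in Theorem 3.3. Whether $n^{-1/2}\log\Pr(\hat\sigma_n^2\ge\sigma^2+\varepsilon)$ converges, and to what, is left open.
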